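\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,a4wide}

\begin{document}

\begin{center}
{\Large \textbf{On the instability of the Kolmogorov neural networks}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\textbf{Abstract.} A Kolmogorov network represents every continuous function $f$ on the $d$-dimensional cube, and only its continuous outer activation $g$ depends on $f$. We show that for $d\geq 2$ this dependence cannot be made uniformly continuous on any ball, whatever the width and the continuous inner functions are. Our lower bound for the jumps of $g$ is asymptotically sharp. If discontinuous bounded activations are admitted, then $g$ can be chosen by a linear contraction. If continuous activations of two variables are admitted, then every H\"{o}lder exponent below $1$ is attainable, while for $d\geq 3$ the exponent $1$ is not.

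\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

Much is known about which functions the Kolmogorov neural networks represent and about how to compute their activations. It does not seem to have been asked how far the activation must move when the target is slightly perturbed. In this paper, we prove that every way of choosing continuous activations sends some arbitrarily close targets to activations a fixed distance apart. We also show that this instability disappears when discontinuous activations are allowed.

These networks originate in Hilbert's 13th problem. Kolmogorov \cite{Kol56} reduced continuous multivariate functions to functions of three variables, and Arnold \cite{Arn} reduced them to functions of two. Kolmogorov \cite{Kol57} then showed that univariate functions and addition are enough. Our starting point is the following form of his theorem, which Ismayilova and Ismailov \cite{II} derived from Sprecher's version \cite{Spr}. Throughout, $\mathbb{I}=[0,1]$ and $d\geq 2$.

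\bigskip

\textbf{Theorem 1.1.} \textit{There are a continuous increasing function $\varphi$ and explicit constants $a,\lambda_p,b_q$ such that every $f:\mathbb{I}^d\to\mathbb{R}$ can be written as}
\begin{equation}
f(x_1,\dots,x_d)=\sum_{q=0}^{2d}g\Big(\sum_{p=1}^{d}\lambda_p\varphi(x_p+aq)+b_q\Big). \tag{1.1}
\end{equation}
\textit{One may take $g$ bounded when $f$ is bounded, and continuous when $f$ is continuous.}

\bigskip

Formula (1.1) describes a network with two hidden layers. The first layer, with activation $\varphi$, is the same for all targets. Thus training the network means solving a linear equation for the activation $g$ of the second layer. The equation has many solutions, and a training procedure is a rule $f\mapsto g$ which selects one of them.

Hecht-Nielsen \cite{Hec} introduced the network reading of Kolmogorov's theorem. Girosi and Poggio \cite{GP} objected that the activations are too rough, and K\r{u}rkov\'{a} \cite{Kur} answered with an approximate version. This debate concerned the dependence of $g$ on its argument. As for its dependence on $f$, the Bartle--Graves theorem \cite{BGr} provides a continuous rule, but gives no modulus of continuity. Explicit algorithms were developed by Sprecher \cite{Spr}, K\"{o}ppen \cite{Kop}, and Braun and Griebel \cite{BG}. At each step they pick a grid according to the oscillation of the current residual, so a small perturbation of $f$ may change the grid. We will see that no redesign of these algorithms can make them uniformly stable.

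Another kind of stability was studied by Dzhenzher and Freedman \cite{DF} and, for discontinuous targets, by Dzhenzher \cite{Dz}. In these papers the hidden layer is reparameterized, and the problem is whether a representation still exists. They do not compare the activations of nearby targets.

The closest results known to us belong to Banach space theory. Interlacing sequences of integers were used by Raynaud \cite{Ray} and Kalton \cite{Kal07} to exclude uniform embeddings. Kalton \cite{Kal11} proved that the quotient map $\ell_\infty\to\ell_\infty/c_0$ has no uniformly continuous section on the unit ball. Su\'{a}rez \cite{Sua} excludes such sections, and also approximate ones, for quotient maps onto $c_0$ from spaces with Kalton's property $Q$. These obstructions come from the geometry of the spaces involved. In our problem the spaces of continuous targets and of continuous activations are isomorphic by Milutin's theorem, so an obstruction has to come from the superposition operator itself. We borrow the interlacing sequences and combine them with a category argument on the cube.

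\bigskip

\begin{center}
{\large \textbf{2. Main results}}
\end{center}

In this section we consider arbitrary continuous inner functions $\Psi_1,\dots,\Psi_m$ on $\mathbb{I}^d$. They are real-valued, except in Theorem 2.3. Put $Y_q=\Psi_q(\mathbb{I}^d)$. By an \textit{activation} we mean a tuple $g=(g_1,\dots,g_m)$ of functions $g_q:Y_q\to\mathbb{R}$, and we write
\[
Tg=\sum_{q=1}^m g_q\circ\Psi_q,\qquad \|g\|=\max_q\sup_{Y_q}|g_q|.
\]
In (1.1) we have $m=2d+1$ and the sets $Y_q$ are disjoint, so such a tuple is just a single function on their union. The spaces $C(\mathbb{I}^d)$ and $B(\mathbb{I}^d)$ of continuous and of bounded functions carry the supremum norm. A \textit{rule} is any map $R$ from a set of targets to activations. It is \textit{exact} if $TRf=f$ for all these targets.

Recall that a real function has the \textit{Baire property} if the preimage of each open set differs from an open set by a meager set. This class contains all Borel functions and is closed under finite-valued upper and lower limits of sequences. A function in this class has a continuous restriction to some comeager set \cite[8.38]{Kec}. An activation is said to be continuous, or to have the Baire property, if this holds for all its components.

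\bigskip

\textbf{Theorem 2.1.} \textit{Let $\Psi_1,\dots,\Psi_m:\mathbb{I}^d\to\mathbb{R}$ be continuous. Let $\mathcal{D}$ be a dense subset of a closed ball of radius $\rho$ in $C(\mathbb{I}^d)$, and let $0\leq\eta<\rho$. Assume that for each $f\in\mathcal{D}$ the activation $Rf$ has the Baire property and $\|f-TRf\|\leq\eta$. Then for every $\delta>0$}
\begin{equation}
\sup\big\{\|Rf-Rf'\|:\ f,f'\in\mathcal{D},\ \|f-f'\|<\delta\big\}\ \geq\ \frac{2(\rho-\eta)}{m}. \tag{2.1}
\end{equation}

\bigskip

For example, suppose that a continuous $g$ satisfying (1.1) is assigned, in any way, to each polynomial $f$ with $\|f\|\leq1$. Then there are such polynomials $f_n,f_n'$ for which
\[
\|f_n-f_n'\|\to0,\qquad \liminf_{n\to\infty}\|g_n-g_n'\|\geq\frac{2}{2d+1}.
\]
The last number is the distance between the constant activations which produce the targets $1$ and $-1$. Allowing an error $\eta<1$ lowers the bound but does not remove it. Since the $\Psi_q$ are arbitrary, extra fixed continuous layers before the activation $g$ do not help either.

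\bigskip

\textbf{Proof.} We need two lemmas. The first gives an arc on which every superposition with the Baire property has a point of partial continuity.

\bigskip

\textbf{Lemma 2.1.} \textit{There is an arc $A\subset\mathbb{I}^d$ such that, for every activation $h$ with the Baire property, one can find $x\in A$ and points $z_j\in\mathbb{I}^d\setminus A$ with $z_j\to x$ and $Th(z_j)\to Th(x)$.}

\bigskip

Call a function \textit{nowhere constant} if it is constant on no nonempty open subset of its domain. For $q=1,\dots,m$ in turn, pass to a nondegenerate subcube on which $\Psi_q$ is constant, whenever there is one. We obtain a closed cube $V=J\times W$, with $J\subset\mathbb{R}$ and $W\subset\mathbb{R}^{d-1}$, on which each $\Psi_q$ is either constant or nowhere constant. Let $P$ be the set of indices of the second kind.

Fix $q\in P$ and a nondegenerate closed interval $J'\subset J$ with rational endpoints. The maps $\xi\in C(J,W)$ for which $\Psi_q(t,\xi(t))$ is constant on $J'$ form a closed set. Suppose that this set contains the $\varepsilon$-neighborhood of some $\xi$. Let $t_0$ be an endpoint of $J'$. Take any interior point $t$ of $J'$ and any $w\in W$ with $|w-\xi(t)|<\varepsilon$. If $\beta:J\to[0,1]$ is continuous, equals $1$ at $t$ and has sufficiently small support, then $(1-\beta)\xi+\beta w$ lies in that neighborhood and agrees with $\xi$ at $t_0$. Hence $\Psi_q(t,w)=\Psi_q(t_0,\xi(t_0))$. These points $(t,w)$ form a nonempty open subset of $V$, which contradicts $q\in P$.

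So all these closed sets are nowhere dense. By Baire's theorem there is $\xi\in C(J,W)$ such that $t\mapsto\Psi_q(t,\xi(t))$ is nowhere constant for every $q\in P$. Let $A$ be the graph of $\xi$. It is nowhere dense in $V$ because $d\geq2$.

A continuous nowhere constant real function on a cube or an interval maps every ball onto a nondegenerate interval. Therefore its preimages of closed nowhere dense sets are nowhere dense, and its preimages of meager sets are meager. Given $h$, choose for $q\in P$ a comeager set $G_q\subset Y_q$ such that $h_q|_{G_q}$ is continuous. Put
\[
G=\{z\in V:\ \Psi_q(z)\in G_q\text{ for all }q\in P\}.
\]
Then $G$ is comeager in $V$, and $\{t:(t,\xi(t))\in G\}$ is comeager in $J$. Thus we can take $x\in G\cap A$ and $z_j\in G\setminus A$ with $z_j\to x$. For $q\in P$ we have $h_q(\Psi_q(z_j))\to h_q(\Psi_q(x))$ by the choice of $G_q$, and for $q\notin P$ these values coincide. This proves the lemma.

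\bigskip

Now let $[\mathbb{N}]^k$ denote the set of tuples $\mathbf{n}=(n_1<\dots<n_k)$ of positive integers. We say that $\mathbf{n}$ and $\mathbf{n}'$ \textit{interlace} if $n_1<n_1'<n_2<\dots<n_k<n_k'$. For a bounded real function $\phi$ on $[\mathbb{N}]^k$ put
\[
\Lambda^+\phi=\limsup_{n_1\to\infty}\cdots\limsup_{n_k\to\infty}\phi(\mathbf{n}),\qquad
\Lambda^-\phi=\liminf_{n_1\to\infty}\cdots\liminf_{n_k\to\infty}\phi(\mathbf{n}).
\]

\textbf{Lemma 2.2.} \textit{If $\phi(\mathbf{n})-\phi(\mathbf{n}')\leq c$ for all interlacing $\mathbf{n},\mathbf{n}'$, then $\Lambda^+\phi-\Lambda^-\phi\leq c$.}

\bigskip

To see this, let $\phi_i^{\pm}(n_1,\dots,n_i)$ be the iterated upper and lower limits taken over the last $k-i$ variables only. Thus $\phi_0^\pm=\Lambda^\pm\phi$ and $\phi_k^\pm=\phi$. Fix $\varepsilon>0$. Once the earlier entries are chosen, each of the inequalities
\begin{align*}
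\phi_i^+(n_1,\dots,n_i)&>\phi_{i-1}^+(n_1,\dots,n_{i-1})-\varepsilon,\\
\phi_i^-(n_1',\dots,n_i')&<\phi_{i-1}^-(n_1',\dots,n_{i-1}')+\varepsilon
\end{align*}
holds for infinitely many values of the last entry. So we can satisfy all of them while choosing $n_1<n_1'<n_2<\dots<n_k'$ in this order. Then $\Lambda^+\phi-\Lambda^-\phi<\phi(\mathbf{n})-\phi(\mathbf{n}')+2k\varepsilon\leq c+2k\varepsilon$, and the lemma follows.

\bigskip

We return to the theorem. Let $f_0$ be the center of the ball and let $c$ be the supremum in (2.1). We may assume that $c<\infty$. Fix an integer $k>4\rho/\delta$.

Given $f,f'\in\mathcal{D}$, divide the segment between them into $k$ equal parts and replace the interior division points by elements of $\mathcal{D}$ at distance at most $\rho/k$. Each step of the resulting chain has length at most $4\rho/k<\delta$. Hence
\begin{equation}
\|Rf-Rf'\|\leq kc\quad\text{for all }f,f'\in\mathcal{D}. \tag{2.2}
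\end{equation}

Take the arc $A$ of Lemma 2.1 and define
\[
u_n(x)=\max\{-1,\ 1-n\,\mathrm{dist}(x,A)\},\qquad
F_{\mathbf{n}}=f_0+\frac{\rho}{k}\sum_{i=1}^k u_{n_i}.
\]
Each $F_{\mathbf{n}}$ lies in the ball. Choose $f_{\mathbf{n}}\in\mathcal{D}$ with $\|f_{\mathbf{n}}-F_{\mathbf{n}}\|\leq\rho/k$. Then
\begin{equation}
\|TRf_{\mathbf{n}}-F_{\mathbf{n}}\|\leq\eta+\rho/k. \tag{2.3}
\end{equation}
Since $u_n$ is nonincreasing in $n$, for interlacing $\mathbf{n},\mathbf{n}'$ we have
\[
0\leq\sum_{i=1}^k(u_{n_i}-u_{n_i'})\leq u_{n_1}-u_{n_k'}\leq2.
\]
Consequently $\|f_{\mathbf{n}}-f_{\mathbf{n}'}\|\leq4\rho/k<\delta$, and so $\|Rf_{\mathbf{n}}-Rf_{\mathbf{n}'}\|\leq c$.

For each $q$ and $y\in Y_q$, the function $\mathbf{n}\mapsto(Rf_{\mathbf{n}})_q(y)$ is bounded by (2.2). Let $h_q^\pm(y)$ be the result of applying $\Lambda^\pm$ to it. The activations $h^\pm$ have the Baire property, and Lemma 2.2 gives $h_q^+\leq h_q^-+c$.

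Observe that $F_{\mathbf{n}}(x)=f_0(x)+\rho$ for $x\in A$, whereas for $z\notin A$ we have $F_{\mathbf{n}}(z)=f_0(z)-\rho$ as soon as $n_1$ is large. The functional $\Lambda^+$ is subadditive and $\Lambda^-$ is superadditive. Therefore (2.3) yields
\begin{align*}
Th^+(x)&\geq f_0(x)+\rho-\eta-\rho/k &&(x\in A),\\
Th^+(z)&\leq Th^-(z)+mc\leq f_0(z)-\rho+\eta+\rho/k+mc &&(z\notin A).
\end{align*}
Apply Lemma 2.1 to $h^+$. Since $f_0$ is continuous, we get $mc\geq2(\rho-\eta)-2\rho/k$. Letting $k\to\infty$ completes the proof of the theorem.

\bigskip

The instability occurs at typical targets, in the following sense.

\bigskip

\textbf{Corollary 2.1.} \textit{Let $R$ be an exact rule on $C(\mathbb{I}^d)$.}

\textit{(a) If $R$ is uniformly continuous on bounded sets, then for an open dense set of targets $f$ the activation $Rf$ lacks the Baire property. In particular, it is not Borel.}

\textit{(b) Suppose that every $Rf$ has the Baire property. Let $\omega$ be a positive function on $(0,\infty)$ with $\omega(t)\to0$ as $t\to0$. Then for all $f$ outside a meager set}
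\[
\limsup_{f'\to f}\frac{\|Rf'-Rf\|}{\omega(\|f'-f\|)}=\infty.
\]

\textbf{Proof.} By Theorem 2.1, any set on which $R$ is uniformly continuous and has values with the Baire property is nowhere dense. This gives (a). For (b), consider for each $N\in\mathbb{N}$ the set of all $f$ such that $\|Rf'-Rf\|\leq N\omega(\|f'-f\|)$ whenever $0<\|f'-f\|<1/N$. The rule is uniformly continuous on each of these sets, so their union is meager. This union contains every $f$ for which the upper limit is finite.

\bigskip

We now show that the Baire property cannot be dropped from Theorem 2.1. We use the separation condition on which Kolmogorov's proof \cite{Kol57} rests.

\medskip

\textbf{(K)} For all $n$ and $q$ there is a finite family $\mathcal{Q}_{q,n}$ of nonempty closed subsets of $\mathbb{I}^d$, of diameter less than $1/n$, whose images under $\Psi_q$ are pairwise disjoint. For each $n$, every point of $\mathbb{I}^d$ is covered by $\mathcal{Q}_{q,n}$ for at least $m-d$ indices $q$.

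\medskip

The inner functions of (1.1), with K\"{o}ppen's $\varphi$, satisfy (K). So do their analogs with any number $m\geq2d+1$ of terms (see \cite[Section 3]{BG}).

\bigskip

\textbf{Theorem 2.2.} \textit{Assume that $m\geq2d+1$ and that (K) holds. Then there is a linear exact rule $R$ on $B(\mathbb{I}^d)$ such that}
\[
\|Rf\|\leq\frac{\|f\|}{m-2d}.
\]

\bigskip

For the network (1.1) this gives $\|Rf-Rf'\|\leq\|f-f'\|$. By Theorem 1.1 we can extend $R$ linearly to an exact rule on all functions, choosing its values on a basis of an algebraic complement of $B(\mathbb{I}^d)$. The inequality persists, since it is trivial when $f-f'$ is unbounded. Thus the continuity of $g$ is the only part of Theorem 1.1 which conflicts with stability.

\bigskip

\textbf{Proof.} Fix a free ultrafilter $\mathcal{U}$ on $\mathbb{N}$ and put
\[
X_q=\big\{x\in\mathbb{I}^d:\ \{n:\ x\text{ is covered by }\mathcal{Q}_{q,n}\}\in\mathcal{U}\big\}.
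\]
If $x,x'\in X_q$ and $\Psi_q(x)=\Psi_q(x')$, then for infinitely many $n$ both points lie in the same member of $\mathcal{Q}_{q,n}$. Hence $\Psi_q$ is injective on $X_q$. Let $e(x)$ be the number of sets $X_q$ containing $x$. Then $e(x)\geq m-d$. Indeed, otherwise we could intersect $d+1$ members of $\mathcal{U}$ and find an $n$ for which $d+1$ of the families miss $x$.

Define a linear map $S$ by $(Sf)_q(\Psi_q(x))=f(x)/e(x)$ for $x\in X_q$, and $(Sf)_q=0$ outside $\Psi_q(X_q)$. Then $\|S\|\leq1/(m-d)$. In the sum $TSf(x)$, the terms with $x\in X_q$ add up to $f(x)$, and at most $d$ terms remain. So $\|I-TS\|\leq d/(m-d)<1$. The operator $R=S\sum_{j\geq0}(I-TS)^j$ satisfies $TR=I$ and $\|R\|\leq1/(m-2d)$. The theorem is proved.

\bigskip

Condition (K) also shows that (2.1) is asymptotically sharp. We recall Kolmogorov's iteration. Given $r\in C(\mathbb{I}^d)$ and a small $\varepsilon>0$, choose $n$ so that $r$ oscillates by at most $\varepsilon\|r\|$ on sets of diameter less than $1/n$. For $Q\in\mathcal{Q}_{q,n}$ pick $x_Q\in Q$ and put $g_q=r(x_Q)/(m-d)$ on $\Psi_q(Q)$. Extend $g_q$ continuously without increasing its norm. Then $\|r-Tg\|\leq(\varepsilon+d/(m-d))\|r\|$. Iterating, we get an exact rule with continuous activations and
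\[
\|Rf\|\leq\frac{\|f\|}{m-2d-\varepsilon(m-d)}.
\]
Hence, for exact rules on the unit ball, the bound $2/m$ in (2.1) cannot be raised above $2/(m-2d)$. The ratio of these two numbers tends to $1$ as $m\to\infty$.

Finally, we show that Theorem 2.1 is special to activations of one variable. Let the inner maps take values in $\mathbb{R}^l$, so that each $g_q$ is a function of $l$ variables.

\bigskip

\textbf{Theorem 2.3.} \textit{(a) Let $m\geq d+1$. There are continuous maps $\Psi_1,\dots,\Psi_m:\mathbb{I}^d\to\mathbb{R}^2$ such that for every}
\[
0<\alpha<\frac{\ln(m/d)}{\ln(2m/d)}
\]
\textit{there is an exact rule $R$ on the unit ball of $C(\mathbb{I}^d)$, with continuous activations, satisfying $\|Rf-Rf'\|\leq C\|f-f'\|^\alpha$ for some constant $C$.}

\textit{(b) Let $l<d$. For no $m$ and no continuous maps $\Psi_1,\dots,\Psi_m:\mathbb{I}^d\to\mathbb{R}^l$ does such a rule exist with $\alpha=1$.}

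\bigskip

\textbf{Proof.} We first construct inner maps with the following property:
\begin{equation}
\text{each }x\in\mathbb{I}^d\text{ satisfies }\Psi_q^{-1}(\Psi_q(x))=\{x\}\text{ for at least }m-d\text{ indices }q. \tag{2.4}
\end{equation}
The idea of sending small cubes to the tips of new branches goes back to the tree-valued maps of Kolmogorov \cite{Kol56} and Sternfeld \cite{Ste}.

Let $\mathcal{F}_0$ consist of the continuous maps $\mathbb{I}^d\to\mathbb{R}^2$ whose range lies in a finite union of segments, and let $\mathcal{F}$ be its uniform closure. Let $\mathcal{O}_n$ be the set of tuples in $\mathcal{F}^m$ such that, for every $x$, at most $d$ indices $q$ admit a point $z$ with $|z-x|\geq1/n$ and $\Psi_q(z)=\Psi_q(x)$. The complement of $\mathcal{O}_n$ is closed, by compactness of the cube. We claim that $\mathcal{O}_n$ is dense.

Take $(\Psi_q)\in\mathcal{F}_0^m$ and $0<\varepsilon<1/(n\sqrt d)$. For each $q$, remove finitely many open gaps from $(0,1)$ so that the rest of $\mathbb{I}$ consists of closed intervals shorter than $\varepsilon$. Do this so that gaps belonging to different $q$ are disjoint. Products of the remaining intervals form $m$ families of boxes $Q$, and each point is missed by at most $d$ families.

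Fix $q$. Enlarge its intervals to disjoint closed intervals, still shorter than $\varepsilon$, which are their neighborhoods in $\mathbb{I}$. This enlarges each box $Q$ to a box $Q^*$. Let $\kappa:\mathbb{I}\to\mathbb{I}$ send each enlarged interval to its midpoint and be linear in between. Then $|\kappa(t)-t|<\varepsilon$. The map $\Phi(x)=\Psi_q(\kappa(x_1),\dots,\kappa(x_d))$ has a constant value $v_Q$ on $Q^*$, and its range lies in a finite union $\Gamma$ of segments.

Choose nonzero vectors $w_Q$, parallel neither to each other nor to the segments of $\Gamma$. Take them shorter than $\varepsilon$ and so short that the half-open segments $(v_Q,v_Q+w_Q]$ are pairwise disjoint and miss $\Gamma$. Let $\beta_Q:\mathbb{I}^d\to[0,1]$ be continuous, equal to $1$ on $Q$ and to $0$ outside $Q^*$. Then $\Phi+\sum_Q\beta_Qw_Q$ belongs to $\mathcal{F}_0$, and its fiber through any point of $Q$ lies in $Q^*$. The $m$ maps so obtained form a tuple in $\mathcal{O}_n$, which tends to $(\Psi_q)$ as $\varepsilon\to0$. This proves the claim. By Baire's theorem we can fix a tuple in $\bigcap_n\mathcal{O}_n$, and it satisfies (2.4).

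\medskip

Next we describe one step of approximation. For continuous $r\geq0$ and $N\in\mathbb{N}$ put
\[
(L_Nr)_q(y)=\frac1m\min_{z\in\mathbb{I}^d}\big(r(z)+N|y-\Psi_q(z)|\big),\qquad E_Nr=r-TL_Nr.
\]
The activation $L_Nr$ is continuous, and
\[
0\leq(L_Nr)_q\circ\Psi_q\leq r/m,\qquad \|L_Nr-L_Nr'\|\leq\|r-r'\|/m.
\]
Hence $E_N$ preserves nonnegativity and is $2$-Lipschitz. As $N\to\infty$, the number $m(L_Nr)_q(y)$ increases to the minimum of $r$ on $\Psi_q^{-1}(y)$. By (2.4), $\max\{E_Nr(x)-\frac dm r(x),0\}$ decreases to $0$. Dini's theorem on $\mathcal{K}\times\mathbb{I}^d$ now shows that, for every compact set $\mathcal{K}$ of nonnegative functions in $C(\mathbb{I}^d)$ and every $\varepsilon>0$,
\begin{equation}
\|E_Nr\|\leq\frac dm\|r\|+\varepsilon\quad\text{for all }r\in\mathcal{K}\text{ and all sufficiently large }N. \tag{2.5}
\end{equation}

It remains to let $N$ depend on the target in a stable way. It is enough to treat targets with $0\leq f\leq1$, since the unit ball is obtained from them by the map $f\mapsto2f-1$. By the assumption on $\alpha$, there is $\theta\in(d/m,1)$ with $2^\alpha\theta^{1-\alpha}<1$. Put
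\[
\sigma=(\theta-d/m)/7,\qquad s_j=\sigma(\theta/2)^j\quad(j\geq0).
\]
Take a dense sequence $(p_n)$ in our set of targets, and for $s>0$ let $\nu(f,s)$ be the least $n$ with $\|f-p_n\|\leq s$. For nondecreasing functions $N_j:\mathbb{N}\to\mathbb{N}$, to be chosen below, define
\[
M_j^fr=\int_1^2L_{N_j(\nu(f,us_j))}r\,du,\qquad H_j^fr=r-TM_j^fr,
\]
and set $r_0^f=f$, $r_{j+1}^f=H_j^fr_j^f$. Since $\nu(f,s)$ is monotone in $s$, the integral is a finite convex combination. In particular, $H_j^f$ preserves nonnegativity and is $2$-Lipschitz.

We choose the $N_j$ inductively so that $\|r_j^f\|\leq\theta^j$ for all $f$. Suppose that $N_0,\dots,N_{j-1}$ are chosen and that this bound holds for $j$. Fix $n$, and consider any $f$ with $\nu(f,us_j)=n$ for some $u\in[1,2]$. Then $\|f-p_n\|\leq2s_j$, and $2s_j\leq s_i$ for $i<j$. Hence each $H_i^f$ with $i<j$ is a convex combination of $E_{N_i(1)},\dots,E_{N_i(n)}$. It follows that $r'=H_{j-1}^f\cdots H_0^fp_n$ lies in a compact set $\mathcal{K}_{j,n}$ independent of $f$, namely a continuous image of a product of $j$ simplices. (For $j=0$ take $r'=p_n$.) Moreover,
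\[
\|r_j^f-r'\|\leq2^j\cdot2s_j=2\sigma\theta^j.
\]
Choose $N_j(n)$, nondecreasing in $n$, by applying (2.5) to $\mathcal{K}_{j,n}$ with $\varepsilon=\sigma\theta^j$. Then
\[
\|E_{N_j(n)}r_j^f\|\leq\frac dm(\theta^j+2\sigma\theta^j)+\sigma\theta^j+4\sigma\theta^j\leq\theta^{j+1}.
\]
Integration over $u$ completes the induction. Therefore the series $Rf=\sum_{j\geq0}M_j^fr_j^f$ converges uniformly, its sum is continuous, and $TRf=f$.

Now let $\|f-f'\|=t$ and $\tau=t/s_j$. Then $\nu(f',(u+\tau)s_j)\leq\nu(f,us_j)$ for all $u>0$. So the integrand of $M_j^{f'}r$ at $u+\tau$ is at most the integrand of $M_j^fr$ at $u$, and the same holds with $f$ and $f'$ interchanged. All components of the integrands lie between $0$ and $\|r\|/m$. Shifting the variable of integration, we obtain $\|M_j^fr-M_j^{f'}r\|\leq\tau\|r\|/m$. Put
\[
\Delta_j=\|r_j^f-r_j^{f'}\|,\qquad D_j=\|M_j^fr_j^f-M_j^{f'}r_j^{f'}\|.
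\]
Since $\theta^j/s_j=2^j/\sigma$, we have
\[
mD_j\leq\Delta_j+2^jt/\sigma,\qquad \Delta_{j+1}\leq\Delta_j+mD_j,\qquad\Delta_0=t.
\]
By induction $\Delta_j\leq(1+j/\sigma)2^jt$, and hence $D_j\leq C_1(j+1)2^jt$, where $C_1$ depends only on $\sigma$. Also $D_j\leq\theta^j$. Thus
\[
\|Rf-Rf'\|\leq\sum_{j\geq0}D_j\leq(C_1t)^\alpha\sum_{j\geq0}(j+1)^\alpha\big(2^\alpha\theta^{1-\alpha}\big)^j.
\]
The last series converges, which proves (a).

\medskip

To prove (b), assume that $R$ is a Lipschitz rule of the stated kind. Then $f\mapsto\|f\|R(f/\|f\|)$, with $0\mapsto0$, is a Lipschitz right inverse of $T:\prod_qC(Y_q)\to C(\mathbb{I}^d)$. By a theorem of Godefroy and Kalton \cite[Corollary 3.2]{GK}, if a bounded linear map from a Banach space onto a separable Banach space has a Lipschitz right inverse, then it has a bounded linear one. So we may assume that $R$ is bounded and linear.

Let $\mu_{q,y}$ be the measure representing the functional $f\mapsto(Rf)_q(y)$. Its total variation is at most $\|R\|$, and $\sum_q\mu_{q,\Psi_q(x)}$ is the unit mass at $x$. Hence the functions $a_q(x)=\mu_{q,\Psi_q(x)}(\{x\})$ add up to $1$. With $e_{n,x}(z)=\max\{0,1-n|z-x|\}$, dominated convergence gives
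\[
a_q(x)=\lim_{n\to\infty}(Re_{n,x})_q(\Psi_q(x)).
\]
Thus the $a_q$ are pointwise limits of continuous functions, and so they have a common point of continuity \cite[24.14]{Kec}. Consequently some $a_q$ exceeds $1/(2m)$ on a nondegenerate closed cube $V$. Every point of $V\cap\Psi_q^{-1}(y)$ is then an atom of $\mu_{q,y}$ of mass greater than $1/(2m)$. So all fibers of $\Psi_q|_V$ are finite. By Hurewicz's theorem \cite[Theorem VI 7]{HW}, a continuous map of a compact metric space with finite fibers cannot lower dimension. Hence $l\geq d$, a contradiction. The theorem is proved.

\bigskip

\begin{center}
{\large \textbf{3. Conclusions and remarks}}
\end{center}

Discontinuous activations were brought into the model (1.1) in \cite{II} in order to represent discontinuous targets. Our results show that they are needed for continuous targets too, once training is required to be stable in the uniform norm. With continuous, or even Borel, univariate activations there is no uniformly continuous rule on a ball. With bounded activations there is a linear rule. For continuous activations of $l$ variables, $2\leq l<d$, every H\"{o}lder exponent below $1$ is reached by a suitable network, and the exponent $1$ by none. In this sense the reduction to two variables, which Hilbert asked about, can be made stably, while the further reduction to one variable cannot.

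Some limits of these results should be noted. The rule of Theorem 2.2 uses an ultrafilter and is not an algorithm; Corollary 2.1 explains why its values must be so irregular. The planar inner maps of Theorem 2.3 are not claimed to be sums of univariate maps. Theorem 2.1 concerns targets with no common modulus of continuity, and on a compact class of targets every continuous rule is of course uniformly continuous.

Two questions remain. For inner functions satisfying (K), we have placed the optimal constant in (2.1), with $\rho=1$ and $\eta=0$, between $2/m$ and $2/(m-2d)$, but have not found its exact value. We also do not know whether stability can be recovered when the first hidden layer is trained together with the second.

\begin{thebibliography}{99}

\bibitem{Arn} V. I. Arnold, On functions of three variables, \textit{Dokl. Akad. Nauk SSSR} 114 (1957), 679--681.

\bibitem{BGr} R. G. Bartle, L. M. Graves, Mappings between function spaces, \textit{Trans. Amer. Math. Soc.} 72 (1952), 400--413.

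\bibitem{BG} J. Braun, M. Griebel, On a constructive proof of Kolmogorov's superposition theorem, \textit{Constr. Approx.} 30 (2009), 653--675.

\bibitem{Dz} S. V. Dzhenzher, Kolmogorov--Arnold stability for discontinuous functions, arXiv:2609.07240.

\bibitem{DF} S. V. Dzhenzher, M. H. Freedman, Kolmogorov--Arnold stability, arXiv:2504.05255.

\bibitem{GP} F. Girosi, T. Poggio, Representation properties of networks: Kolmogorov's theorem is irrelevant, \textit{Neural Comput.} 1 (1989), 465--469.

\bibitem{GK} G. Godefroy, N. J. Kalton, Lipschitz-free Banach spaces, \textit{Studia Math.} 159 (2003), 121--141.

\bibitem{Hec} R. Hecht-Nielsen, Kolmogorov's mapping neural network existence theorem, \textit{Proc. IEEE Int. Conf. on Neural Networks}, 1987.

\bibitem{HW} W. Hurewicz, H. Wallman, \textit{Dimension Theory}, Princeton University Press, 1941.

\bibitem{II} A. Ismayilova, V. E. Ismailov, On the Kolmogorov neural networks, arXiv:2311.00049.

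\bibitem{Kal07} N. J. Kalton, Coarse and uniform embeddings into reflexive spaces, \textit{Q. J. Math.} 58 (2007), 393--414.

\bibitem{Kal11} N. J. Kalton, Lipschitz and uniform embeddings into $\ell_\infty$, \textit{Fund. Math.} 212 (2011), 53--69.

\bibitem{Kec} A. S. Kechris, \textit{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Kol56} A. N. Kolmogorov, On the representation of continuous functions of several variables by superpositions of continuous functions of a smaller number of variables, \textit{Dokl. Akad. Nauk SSSR} 108 (1956), 179--182.

\bibitem{Kol57} A. N. Kolmogorov, On the representation of continuous functions of many variables by superpositions of continuous functions of one variable and addition, \textit{Dokl. Akad. Nauk SSSR} 114 (1957), 953--956.

\bibitem{Kop} M. K\"{o}ppen, On the training of a Kolmogorov network, \textit{ICANN 2002}, Lecture Notes in Comput. Sci. 2415, Springer, 2002.

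\bibitem{Kur} V. K\r{u}rkov\'{a}, Kolmogorov's theorem is relevant, \textit{Neural Comput.} 3 (1991), 617--622.

\bibitem{Ray} Y. Raynaud, Espaces de Banach superstables, distances stables et hom\'{e}omorphismes uniformes, \textit{Israel J. Math.} 44 (1983), 33--52.

\bibitem{Spr} D. A. Sprecher, A numerical implementation of Kolmogorov's superpositions, I and II, \textit{Neural Netw.} 9 (1996), 765--772, and 10 (1997), 447--457.

\bibitem{Ste} Y. Sternfeld, Mappings in dendrites and dimension, \textit{Houston J. Math.} 19 (1993), 483--497.

\bibitem{Sua} J. Su\'{a}rez, Separable $\mathcal{L}_\infty$-spaces with Kalton's property $Q$, arXiv:2611.12764.

\end{thebibliography}

\end{document}
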